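# Oracle-Efficient Online Learning with Hidden Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning when the $N$ experts can be reached only through an optimization oracle. In general, vanishing regret in this model requires time polynomial in $N$. We show that if the losses span an unknown space of dimension $d$, then one oracle call per round suffices for regret $O(\sqrt{dT\log(ed)})$ against an adaptive adversary. The algorithm is sampled fictitious play, which plays the best expert on a random half of the past. The previous bound for this rule was $\tilde O(N^2\sqrt T)$. We also show that every polynomial-time oracle learner suffers regret $\Omega(\sqrt{dT})$, even with only polynomially many experts.

## 1 Introduction

A basic question in learning theory is whether the ability to optimize implies the ability to learn. For i.i.d. data, empirical risk minimization competes with the best of $N$ experts after $O(\log N)$ examples and one call to an optimizer. For adversarial data the situation is different. Hazan and Koren (2016) proved that a learner with an optimization oracle may need $\tilde\Omega(\sqrt N)$ time to reach small average regret. This leaves the question of which properties of the losses make the oracle useful.

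Linear structure is the classical answer. If the experts are given as points in $\mathbb R^d$ and the losses are linear, the learner can add a random vector to the cumulative loss and optimize (Kalai and Vempala, 2005). Later reductions replace the random vector with artificial examples. In both cases the learner has to know the structure well enough to design the perturbation.

We consider a learner who has no such knowledge. The losses span a space of dimension $d$, but the learner is given neither features nor a set of examples that spans this space. It cannot afford to read a loss vector, which has $N$ entries, and its oracle accepts only nonnegative combinations of examples.

Our main result is that low rank alone suffices. In each round the learner keeps every past example with probability $1/2$ and plays the oracle's answer on this sample. We prove that the regret of this rule is $O(\sqrt{dT\log(ed)})$. The rule needs neither $d$ nor $T$, and it never evaluates a loss. A lower bound of $\Omega(\sqrt{dT})$ shows that no efficient oracle learner can improve on it by more than a factor of order $\sqrt{\log(ed)}$.

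The rule is known in game theory as *sampled fictitious play*. Li and Tewari (2018) proved that its regret is $\tilde O(N^2\sqrt T)$ and showed that some polynomial dependence on $N$ is necessary. Our results determine this dependence: the worst-case regret is $\sqrt{NT}$, up to a factor of order $\sqrt{\log N}$.

The analysis views the sampled cumulative loss as a random walk in the hidden subspace. A round can contribute much regret only if its loss vector noticeably shifts the law of the walk. In that case, including the vector at random increases the entropy of the walk. In low dimension the total increase is small.

### 1.1 Related Work

Hazan, Koren, Livni and Mansour (2016) introduced the experts problem with an unknown rank-$d$ loss matrix. They proved an upper bound of $O(d\sqrt T)$, and a lower bound of $\Omega(\sqrt{dT})$ when $N\ge 2^d$. Koren and Livni (2017) improved the upper bound to $\tilde O(\sqrt{dT})$. Both algorithms read entire loss vectors and run in time polynomial in $N$. From the first paper we borrow the application of John's theorem to the section of the cube by the span of the losses. Here it appears only in the analysis.

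**Learning with an optimization oracle.** Efficient reductions are known when the learner has an explicit linear representation (Kalai and Vempala, 2005; Kakade et al., 2009), a small list of adversary actions (Daskalakis and Syrgkanis, 2016), a separator set (Syrgkanis et al., 2016), or datasets that implement a suitable perturbation (Dudík et al., 2020). Other results assume smoothed or i.i.d. inputs (Block et al., 2022; Haghtalab et al., 2022; Buzaglo and Hazan, 2026). Assos et al. (2023) need no such information, but their bounds are exponential in the Littlestone dimension. See Attias et al. (2026) for tradeoffs in that setting.

**Perturbation by sampling.** The analysis of Li and Tewari (2018) applies Littlewood–Offord inequalities to pairs of experts. Van Erven et al. (2014) obtain logarithmic dependence on $N$ by dropping losses independently for each expert. Their perturbation is not a reweighting of the examples, so the oracle cannot implement it.

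**Entropy of random walks.** The use of entropy increments to compare a random walk with its translates goes back to Kaimanovich and Vershik (1983), and a quantitative form appears in Benjamini et al. (2015). We apply this idea to a walk whose steps are chosen by an adversary. We also use chaining (Dudley, 1967), and the standard device of bounding second differences by splitting a sum into two independent parts (see Röllin and Ross, 2015).

## 2 Problem Setup and Main Results

We use the model of Hazan and Koren (2016). There are $N$ experts, a set $\mathcal Y$ of adversary actions, and an unknown loss function $\ell:[N]\times\mathcal Y\to[0,1]$. The learner has two oracles:

- $\mathrm{Val}(x,y)$ returns $\ell(x,y)$.
- $\mathrm{Opt}$ receives a list of actions with nonnegative weights and returns an expert of minimum weighted loss. Ties are broken arbitrarily.

In round $t$ the learner picks an expert $x_t$ and the adversary picks an action $y_t$. The learner pays $\ell(x_t,y_t)$ and observes $y_t$. The adversary may depend on all earlier rounds, but not on the learner's coins in round $t$. Write $\ell_t=\ell(\cdot,y_t)\in[0,1]^N$ and

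$$
L^*=\min_{x\in[N]}\sum_{t=1}^T\ell_t(x),\qquad \mathrm{Regret}_T=\sum_{t=1}^T\ell_t(x_t)-L^*.
$$

The adversary has *rank at most $d$* if $\ell_1,\dots,\ell_T$ always span a space of dimension at most $d$. This space may itself be chosen adaptively.

### 2.1 Main Results

Algorithm 1, given in Section 4, samples the past at a rate $p\in(0,1)$. Throughout, $v=p(1-p)$. The default choice $p=1/2$ gives $v=1/4$.

**Theorem 1.** *Against any adversary of rank at most $d$, where $d\ge1$, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Regret}_T]\le 9\sqrt{\frac{dT\log(ed)}{v}}.
$$

*With probability at least $1-\delta$, the regret exceeds this bound by at most $\sqrt{T\log(1/\delta)/2}$.*

The same algorithm adapts to small losses and does not require exact low rank.

**Theorem 2.** *Fix any loss sequence, and let $C$ be the convex hull of $\pm\ell_1,\dots,\pm\ell_T$. Let $M$ be the size of a smallest subset of $C$ that is a $T^{-3}$-net of $C$ in the sup norm, and put $H=1+\log M$. Then Algorithm 1 satisfies*

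$$
\mathbb E[\mathrm{Regret}_T]\le 2\sqrt{L^*H/v}+4H/v.
$$

*For a sequence of rank $d$ we have $H\le 1+d\log(3T^3)$.*

For the lower bound, say that a learner has *budget $Q$* if its oracle queries mention at most $Q$ distinct experts and actions in total. The budget is at most the running time, and Algorithm 1 has budget $T$.

**Theorem 3.** *Let $3\le d\le T$ and $N\ge16T(Q+T)$. For every randomized learner with budget $Q$, there are a loss matrix $\ell\in\{0,1\}^{N\times N}$ of rank at most $d$, an oracle $\mathrm{Opt}$ for it, and a fixed sequence of actions such that*

$$
\mathbb E[\mathrm{Regret}_T]\ge\sqrt{dT}/16.
$$

If $Q$ is polynomial in $T$, then $N$ can be polynomial in $T$ as well, and multiplicative weights has regret $O(\sqrt{T\log T})$ on these instances. The factor $\sqrt d$ in Theorem 3 is therefore a computational cost.

Finally, Theorem 1 always applies with $d=N$, and for Algorithm 1 this is nearly sharp.

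**Theorem 4.** *Let $N\ge2$, $T\ge2(N-1)$ and $p=1/2$, and suppose that ties are broken toward the smallest index. On some loss sequence, Algorithm 1 has expected regret at least $\frac14\sqrt{(N-1)T}$.*

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural, and $\|\cdot\|$ is the sup norm on $\mathbb R^N$. For a fixed loss sequence, let $V$ be its span and let

$$
B=V\cap[-1,1]^N.
$$

We assume $V\ne\{0\}$, since otherwise the regret is zero. Volumes and densities refer to Lebesgue measure on $V$.

### 3.2 John's Theorem

**Theorem 5** (John; see Ball, 1997). *Every $d$-dimensional normed space $(V,\|\cdot\|)$ has a Euclidean norm $|\cdot|$ such that $\|z\|\le|z|\le\sqrt d\,\|z\|$ for all $z\in V$.*

### 3.3 Entropy and Hellinger Distance

A random vector $Z$ with density $q$ has entropy $h(Z)=-\int q\log q$. The vectors we consider have bounded densities and bounded supports, so their entropies are finite. Entropy is invariant under translation, and $h(Z)\le-\mathbb E\log g(Z)$ for every density $g$. In particular, if $Z$ takes values in $K$, then $h(Z)\le\log\mathrm{vol}(K)$, with equality for the uniform distribution.

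The Hellinger distance is $\mathrm{Hel}(q,q')=\|\sqrt q-\sqrt{q'}\|_{L^2}$. We use the same notation for random vectors. It satisfies

$$
\tfrac12\|q-q'\|_{L^1}\le\mathrm{Hel}(q,q'),\qquad \mathrm{Hel}(q,q')^2\le\mathrm{KL}(q\,\|\,q'). \tag{1}
$$

For a function $G$ with values in $[0,1]$, the triangle inequality in $L^2(G(z)\,dz)$ gives

$$
\sqrt{\mathbb E\,G(Z)}\le\sqrt{\mathbb E\,G(Z')}+\mathrm{Hel}(Z,Z'). \tag{2}
$$

## 4 Upper Bound

In this section we analyze the following algorithm. It makes one unweighted call to $\mathrm{Opt}$ per round and no calls to $\mathrm{Val}$.

> **Algorithm 1: Sampled Fictitious Play**
>
> **Input:** a rate $p\in(0,1)$.
>
> For $t=1,\dots,T$:
> 1. Using fresh coins, include each $s<t$ in a set $I_t$ independently with probability $p$.
> 2. Play $x_t=\mathrm{Opt}\big((y_s)_{s\in I_t}\big)$.
> 3. Observe $y_t$.

We first reduce the regret to a deterministic function of the loss sequence. Fix $\ell_1,\dots,\ell_T$, let $W_1,\dots,W_T$ be independent Bernoulli$(p)$ variables, and define

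$$
S_t=\sum_{s\le t}W_s\ell_s,\qquad F(z)=\min_{x\in[N]}z(x),\qquad G_t(z)=F(z+\ell_t)-F(z).
$$

The function $F$ is $1$-Lipschitz. The function $G_t$ is $2$-Lipschitz and takes values in $[0,1]$. Set

$$
a_t=\mathbb E\,G_t(S_{t-1}-\ell_t),\qquad b_t=\mathbb E\,G_t(S_{t-1}).
$$

These numbers depend only on $\ell_1,\dots,\ell_t$. The next lemma is a form of the be-the-leader argument of Kalai and Vempala (2005) that does not depend on how ties are broken.

**Lemma 6.** *Conditioned on the earlier rounds and on $y_t$, the expected loss of Algorithm 1 in round $t$ is at most $a_t$. Moreover, $\sum_t b_t\le L^*$ for every loss sequence.*

*Proof.* If $x$ is any minimizing coordinate of $z$, then $F(z-\ell_t)\le F(z)-\ell_t(x)$. Hence $\ell_t(x)\le G_t(z-\ell_t)$. The first claim follows because $x_t$ minimizes $\sum_{s\in I_t}\ell_s$, whose conditional law is that of $S_{t-1}$.

For the second claim, note that $\mathbb E[F(S_t)-F(S_{t-1})]=pb_t$. If $x^*$ is a best expert, summing over $t$ gives

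$$
p\sum_tb_t=\mathbb E\,F(S_T)\le\mathbb E\,S_T(x^*)=pL^*.\qquad\square
$$

It remains to compare $a_t$ with $b_t$. The laws of $S_{t-1}$ and $S_{t-1}-\ell_t$ may have disjoint supports, so in the analysis we add a small continuous noise to both.

**Lemma 7.** *Let $U$ be uniform on a convex body in $V$ and independent of the $W_t$. Put $Z_t=S_t+U$ and $\eta_t=\mathrm{Hel}(Z_{t-1},Z_{t-1}+\ell_t)$. Then*

$$
v\sum_{t=1}^T\eta_t^2\le h(Z_T)-h(U).
$$

*Proof.* Let $q_0$ and $q_1$ be the densities of $Z_{t-1}$ and $Z_{t-1}+\ell_t$. They have the same entropy, and $Z_t$ has density $q=(1-p)q_0+pq_1$. Therefore

$$
\begin{aligned}
h(Z_t)-h(Z_{t-1})&=(1-p)\,\mathrm{KL}(q_0\|q)+p\,\mathrm{KL}(q_1\|q)\\
&\ge(1-p)\,\mathrm{Hel}(q_0,q)^2+p\,\mathrm{Hel}(q_1,q)^2\\
&\ge v\,\big(\mathrm{Hel}(q_0,q)+\mathrm{Hel}(q_1,q)\big)^2\\
&\ge v\,\eta_t^2 .
\end{aligned}
$$

The three inequalities follow from (1), Cauchy–Schwarz and the triangle inequality, respectively. Summing over $t$ proves the lemma. $\square$

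We begin with Theorem 2, whose proof needs noise at only one scale.

*Proof of Theorem 2.* Let $K=T^2C$ and $B'=B/T$, and let $U$ be uniform on $K\cap B'$. By the definition of $M$, the body $K$ is covered by $M$ translates of $B'$ with centers in $V$.

For $z\in V$, let $A=K\cap(z+B')$. Since $K$ and $B'$ are convex and symmetric, $\frac12A+\frac12(-A)\subseteq K\cap B'$. The Brunn–Minkowski inequality then gives $\mathrm{vol}(A)\le\mathrm{vol}(K\cap B')$. Hence $\mathrm{vol}(K)\le M\,\mathrm{vol}(K\cap B')$.

Since $S_T\in TC=K/T$, the vector $Z_T$ lies in $(1+1/T)K$. As $\dim V\le T$,

$$
h(Z_T)-h(U)\le T\log(1+1/T)+\log M\le H.
$$

Lemma 7 now gives $\sum_t\eta_t^2\le H/v$.

Let $\tilde a_t=\mathbb E\,G_t(Z_{t-1}-\ell_t)$ and $\tilde b_t=\mathbb E\,G_t(Z_{t-1})$. Because $\|U\|\le1/T$, these differ from $a_t$ and $b_t$ by at most $2/T$. By (2) and translation invariance, $\sqrt{\tilde a_t}\le\sqrt{\tilde b_t}+\eta_t$. The triangle inequality in $\mathbb R^T$ and Lemma 6 yield

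$$
\sum_ta_t\le2+\Big(\sqrt{L^*+2}+\sqrt{H/v}\Big)^2\le L^*+2\sqrt{L^*H/v}+4H/v,
$$

where the last step uses $H/v\ge4$. The regret bound follows from the first part of Lemma 6.

If $\dim V=d$, then $C\subseteq B$, and the usual packing argument gives $M\le(1+2T^3)^d$. $\square$

### 4.1 Removing the Logarithm of the Horizon

Theorem 2 gives regret $O(\sqrt{dT\log T})$ for $p=1/2$. To replace $\log T$ by $\log(ed)$ we use much larger noise, and we control the resulting error by chaining. In this subsection $d=\dim V$. Define

$$
J(u)=d\log\Big(e\big(1+\sqrt{vdT}/u\big)\Big),\qquad u>0.
$$

The following consequence of John's theorem is proved in Appendix A.

**Lemma 8.** *If $U$ is uniform on $uB$ and independent of the $W_t$, then $h(S_T+U)-h(U)\le J(u)$.*

Lemmas 7 and 8 use only that the loss vectors lie in $B$. They remain valid, with the same $V$, if some of these vectors are replaced by zero.

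For a continuous function $\varphi:V\to\mathbb R$, define

$$
\Gamma(\varphi)=\sum_{t=1}^T\mathbb E\big[2\varphi(S_{t-1})-\varphi(S_{t-1}+\ell_t)-\varphi(S_{t-1}-\ell_t)\big].
$$

The functional $\Gamma$ is linear, and $\Gamma(F)=\sum_t(a_t-b_t)$. Define also the smoothing operator

$$
(P_u\varphi)(z)=\mathbb E\,\varphi(z+U_1+U_2),
$$

where $U_1$ and $U_2$ are independent and uniform on $uB$.

**Lemma 9.** *For every bounded continuous $\varphi$,*

$$
|\Gamma(P_u\varphi)|\le\frac{8J(u)}{v}\,\sup|\varphi|.
$$

*Proof.* Give each round an independent uniform color $c_t\in\{1,2\}$. For $i=1,2$, let

$$
Z^{i}_t=U_i+\sum_{s\le t:\;c_s=i}W_s\ell_s.
$$

Condition on the colors. Then $Z^1_{t-1}$ and $Z^2_{t-1}$ are independent, and their sum is $S_{t-1}+U_1+U_2$. Let $q_1$ and $q_2$ be their conditional densities, and let $\eta_{t,i}$ be the Hellinger distance between $q_i$ and its translate by $\ell_t$. The $t$-th term of $\Gamma(P_u\varphi)$ equals

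$$
\iint\varphi(z+z')\,\big(q_1(z)-q_1(z-\ell_t)\big)\big(q_2(z')-q_2(z'+\ell_t)\big)\,dz\,dz'.
$$

By (1), its absolute value is at most

$$
4\,\eta_{t,1}\eta_{t,2}\sup|\varphi|\le2\,(\eta_{t,1}^2+\eta_{t,2}^2)\sup|\varphi|. \tag{3}
$$

Apply Lemmas 7 and 8 to the sequence $\ell_t\mathbf 1\{c_t=i\}$. For every coloring, this gives

$$
\sum_t\mathbf 1\{c_t=i\}\,\eta_{t,i}^2\le J(u)/v.
$$

The number $\eta_{t,i}$ depends only on $c_1,\dots,c_{t-1}$, so it is independent of $c_t$. Averaging over the colors therefore gives $\mathbb E\sum_t\eta_{t,i}^2\le2J(u)/v$. To finish, sum (3) over $t$ and average over the colors. $\square$

*Proof of Theorem 1.* Fix a loss sequence. The claimed bound increases with $d$, so we may take $d=\dim V$. Let $u>0$, to be chosen below.

We first bound $\Gamma(P_uF)$. With $Z_t=S_t+U_1$,

$$
\Gamma(P_uF)=\sum_t\mathbb E\big[G_t(Z_{t-1}+U_2-\ell_t)-G_t(Z_{t-1}+U_2)\big].
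$$

Since $G_t$ takes values in $[0,1]$, the $t$-th term is at most $\eta_t$ by (1). Cauchy–Schwarz and Lemmas 7 and 8 give

$$
\Gamma(P_uF)\le\sqrt{TJ(u)/v}. \tag{4}
$$

Next we remove the smoothing. Let $u_k=2^{-k}u$ and $F_k=P_{u_k}F$. Then $\sup|F-F_k|\le2u_k$, and in particular $\Gamma(F_k)\to\Gamma(F)$. The smoothing operators commute, so

$$
F_{k+1}-F_k=P_{u_{k+1}}(F-F_k)-P_{u_k}(F-F_{k+1}).
$$

Apply Lemma 9 to both terms. Since $J$ is decreasing,

$$
|\Gamma(F_{k+1})-\Gamma(F_k)|\le\frac8v\big(2u_kJ(u_{k+1})+2u_{k+1}J(u_k)\big)\le\frac{24}{v}\,u_kJ(u_{k+1}).
$$

We have $J(u_{k+1})\le J(u)+(k+1)d\log2$ and $J(u)\ge d$. Hence

$$
\sum_{k\ge0}u_kJ(u_{k+1})\le u\big(2J(u)+4d\log2\big)\le5uJ(u).
$$

Together with (4), this gives

$$
\Gamma(F)\le\sqrt{TJ(u)/v}+120\,uJ(u)/v.
$$

Choose $u=\sqrt{vT}/(120d)$. Then $J(u)=d\Lambda$, where $\Lambda=\log\big(e(1+120d^{3/2})\big)\le6\log(ed)$. Using Lemma 6 and $\log(ed)\le d$, we obtain

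$$
\sum_ta_t-L^*\le\Gamma(F)\le\sqrt{T/v}\,\big(\sqrt{d\Lambda}+\Lambda\big)\le9\sqrt{\frac{dT\log(ed)}{v}}.
$$

This inequality holds for every sequence of rank at most $d$. In particular, it holds for the sequence realized by an adaptive adversary. By Lemma 6, the conditional mean of $\ell_t(x_t)$ is at most $a_t$, which proves the bound in expectation. Since $\ell_t(x_t)\in[0,1]$, the Azuma–Hoeffding inequality gives the high-probability bound. $\square$

Against a fixed sequence, the bounds in expectation use only the marginal law of each sample. The coins can then be drawn once, so that each round appends at most one action to the oracle's input. The proofs also allow an oracle with additive error $\rho$ in the summed loss. This adds $\rho$ to the first bound of Lemma 6, and hence $\rho T$ to the regret.

## 5 Lower Bound

We now prove Theorem 3. The construction combines a branching sequence of experts, as in Gofer et al. (2013), with the idea of hiding useful experts from the oracle, as in Hazan and Koren (2016).

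*Proof of Theorem 3.* Let $m=\lfloor(d-1)/2\rfloor$ and $n=\lfloor T/m\rfloor$. Then $m\ge d/4$ and $n\ge T/(2m)$. It suffices to construct a random instance on which the expected regret is large.

**The instance.** Divide the first $mn$ rounds into $m$ phases of length $n$. Draw an independent uniform bit $\beta_t$ for each of these rounds. Let $\sigma_k$ be the majority bit of phase $k$, with ties resolved to $0$.

There is one expert of level $0$, and there are two experts $(k,0)$ and $(k,1)$ of each level $k\in[m]$. Assign them uniformly random distinct names in $[N]$. Independently, do the same for a set of actions with the same labels. All other experts and actions are padding. For $i,j\in[m]$, set

$$
\ell\big((j,b),(i,c)\big)=\begin{cases}\mathbf 1\{c\ne\sigma_i\}&\text{if } i<j,\\ \mathbf 1\{c\ne b\}&\text{if } i=j,\\ 1&\text{if } i>j.\end{cases}
$$

All remaining entries equal $1$. The matrix has at most $2m+1\le d$ distinct columns, so its rank is at most $d$. The oracle breaks ties by lowest level and then by lowest bit, with padding last.

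In round $t$ of phase $k$ the adversary plays $(k,\beta_t)$. In the leftover rounds it plays the action of level $0$. These rounds contribute no regret, and we ignore them.

The expert $(m,\sigma_m)$ agrees with the majority in every phase. By Khintchine's inequality, a sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$. The expected loss of this expert is therefore at most

$$
\frac{mn}2-m\sqrt{\frac n8}\le\frac{mn}2-\frac{\sqrt{dT}}8. \tag{5}
$$

**A simulated run.** Let $\ell^{(k)}$ be the matrix obtained by replacing all rows and columns of level above $k$ with ones. It depends only on $\sigma_1,\dots,\sigma_{k-1}$ and on the names of levels at most $k$. Consider a run in which queries and losses during phase $k$ are computed from $\ell^{(k)}$. We may assume that the learner respects its budget in this run too, by stopping its queries when the budget is exhausted.

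In the simulated run, $\beta_t$ is independent of the pair $(x_t,\ell^{(k)})$ for every round $t$ of phase $k$. Every expert has average loss at least $1/2$ over the two actions of level $k$. The learner's expected loss is thus at least $mn/2$.

**Comparing the runs.** Call it a *discovery* if, during some phase $k$, the learner plays or mentions in a query an expert or action of level above $k$.

Until the first discovery, the real and simulated runs coincide. This is immediate for plays and for $\mathrm{Val}$. For $\mathrm{Opt}$, consider an input with no action of level above $k$. On this input, an expert of level above $k$ ties with $(k,\sigma_k)$ in the real matrix, and with the expert of level $0$ in $\ell^{(k)}$. It is returned in neither case. All other experts have the same loss in both matrices, so the answers agree.

The simulated run through phase $k$ is determined by the learner's coins, the bits, and the names of levels at most $k$. Given these, the remaining names are uniform. A name first used in phase $k$ therefore has level above $k$ with probability at most

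$$
\frac{2m-2k}{N-2k-1}\le\frac dN.
$$

A name that is not a discovery at its first use cannot become one later. The learner uses at most $Q+T$ names, so a discovery occurs with probability at most $(Q+T)d/N$. Its expected loss in the real run is consequently at least

$$
\frac{mn}2-\frac{T(Q+T)d}{N}\ge\frac{mn}2-\frac d{16}\ge\frac{mn}2-\frac{\sqrt{dT}}{16}.
$$

Subtracting (5) proves the theorem. $\square$

## 6 Discussion and Open Problems

We showed that an optimization oracle suffices for online learning whenever the losses have low rank, even if their span is unknown. The best regret of an efficient learner is $\sqrt{dT}$ up to a factor of order $\sqrt{\log(ed)}$, and sampling the past attains this rate.

The result also applies to repeated games. If both players of a zero-sum game of rank $d$ run Algorithm 1, the expected duality gap of their empirical strategies is $O(\sqrt{d\log(ed)/T})$ under any tie-breaking rule. Without sampling, fictitious play with adversarial ties can converge as slowly as $T^{-1/N}$ in an $N\times N$ game (Daskalakis and Pan, 2014).

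Theorems 1 and 4 leave a logarithmic gap.

**Open Problem 1.** Is the regret of sampled fictitious play $O(\sqrt{NT})$ on every loss sequence?

Algorithm 1 calls $\mathrm{Opt}$ in every round and never calls $\mathrm{Val}$. A learner that evaluates the experts it has already found might need far fewer optimizations.

**Open Problem 2.** When the span is unknown, can an efficient learner achieve regret $\tilde O(\sqrt{dT})$ with only $\mathrm{poly}(d,\log T)$ calls to $\mathrm{Opt}$ in total?

## A Technical Proofs

*Proof of Lemma 8.* Let $|\cdot|$ be the Euclidean norm on $V$ given by Theorem 5. The $W_t$ are independent with variance $v$, so

$$
\mathbb E\,|S_T-\mathbb ES_T|^2=v\sum_t|\ell_t|^2\le vdT.
$$

Thus $Z=S_T-\mathbb ES_T+U$ satisfies $\mathbb E\|Z\|\le r$, where $r=\sqrt{vdT}+u$.

For every $a>0$ we have $\int_Ve^{-\|z\|/a}\,dz=d!\,a^d\,\mathrm{vol}(B)$. Hence

$$
g(z)=\frac{e^{-d\|z\|/r}}{d!\,(r/d)^d\,\mathrm{vol}(B)}
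$$

is a density on $V$. Using $d!\le d^d$, we obtain

$$
h(S_T+U)=h(Z)\le-\mathbb E\log g(Z)\le d\log(er)+\log\mathrm{vol}(B).
$$

Subtracting $h(U)=d\log u+\log\mathrm{vol}(B)$ leaves $d\log(er/u)=J(u)$. $\square$

## B Lower Bound for Sampled Fictitious Play

*Proof of Theorem 4.* Let $n=\lfloor T/(2(N-1))\rfloor$, so that $n\ge T/(4(N-1))$. The sequence has phases $k=1,\dots,N-1$, each consisting of $n$ pairs of rounds. In phase $k$ the losses are as follows.

| | Experts below $k$ | Expert $k$ | Experts above $k$ |
|---|---|---|---|
| First round of a pair | 1 | 1 | 0 |
| Second round of a pair | 1 | 0 | 1 |

Any leftover rounds have zero loss. Expert $N$ loses exactly $1$ in each pair.

Consider a pair in phase $k$ that follows $s$ earlier pairs of that phase. Let $D$ be the sampled loss of expert $k$ minus the common sampled loss of the experts above $k$. These experts have identical losses before phase $k$, so only the current phase contributes to $D$. Put $\pi_s=\binom{2s}{s}4^{-s}$.

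In the first round of the pair, $D$ is the difference of two independent $\mathrm{Bin}(s,1/2)$ variables. If $D\le0$, the oracle returns an index at most $k$, and the learner loses $1$. This has probability $(1+\pi_s)/2$.

In the second round, $D$ is the difference of independent $\mathrm{Bin}(s+1,1/2)$ and $\mathrm{Bin}(s,1/2)$ variables, so it is symmetric about $1/2$. If $D\ge1$, the oracle does not return $k$, and the learner again loses $1$. This has probability $1/2$.

The pair therefore contributes at least $\pi_s/2$ to the expected regret against expert $N$. By induction, $\sum_{s<n}\pi_s=2n\pi_n$, and this is at least $\sqrt n$ because $\pi_n\ge1/(2\sqrt n)$. Summing over the phases gives

$$
\mathbb E[\mathrm{Regret}_T]\ge\frac{(N-1)\sqrt n}{2}\ge\frac14\sqrt{(N-1)T}.\qquad\square
$$
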